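# The computational limit of matrix recovery via rank-one projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p_1\times p_2$ matrix of rank $r$ can be recovered by convex programming from $O(r(p_1+p_2))$ Gaussian rank-one projections. We ask what remains of this when the two projection vectors are independent but otherwise arbitrary. Statistically, the same number of noiseless measurements still suffices to predict most future ones. We construct isotropic designs for which, below $cr^2(p_1+p_2)/\log^3r$ measurements, low-degree polynomials cannot separate the data from a null model in which prediction is impossible. Under the low-degree hypothesis, noiseless low-rank matrix recovery therefore has a statistical–computational gap.

The exponent of $r$ is sharp. We give a polynomial-time estimator that works for every pair of distributions and every rank-$r$ matrix. It uses $O(r^2(p_1+p_2))$ measurements, with a constant that is polylogarithmic in the precision and free of the dimensions. Recovering all matrices simultaneously is shown to be harder still, by a reduction from the planted sparse vector problem.

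## 1. Introduction

Recommender systems with side information, multi-task regression and bilinear inverse problems all call for estimating a low-rank matrix from values of its bilinear form. In the noiseless rank-one projection (ROP) model of Cai and Zhang [5], one observes

$$y_s=(\beta^{(s)})^\top A\gamma^{(s)},\qquad s=1,\dots,n,\tag{1.1}$$

where $A\in\mathbb R^{p_1\times p_2}$ has rank at most $r$ and the observed vectors $\beta^{(s)}\sim\mu$, $\gamma^{(s)}\sim\nu$ are all independent. For vectors with i.i.d. symmetric sub-Gaussian entries, they proved that nuclear norm minimization succeeds once $n\gtrsim r(p_1+p_2)$. This is the order of the number of free parameters.

Many other designs have the form (1.1). Random basis vectors give matrix completion [6], and random rows of two feature matrices give inductive matrix completion [14, 17, 22]. Under incoherence or light tails, efficient methods again come close to the parameter count. Extra powers of $r$ appeared in many analyses and have been removed one setting at a time; see [4, 20] for recent examples. In matrix completion even incoherence can be dropped if a few rows and columns are given up [15]. These results suggest that computation costs essentially no extra measurements in the model (1.1).

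One motivation for ROP in [5] was to avoid assumptions that cannot be checked. In this paper we make no assumption on $\mu$, $\nu$ or the singular vectors of $A$. The matrix need not be identifiable in this generality, so we use the prediction loss

$$\operatorname{err}_\delta(\hat A)=(\mu\times\nu)\{(\beta,\gamma):|\beta^\top(\hat A-A)\gamma|>\delta\}.$$

Any rank-$r$ matrix that fits $O(r(p_1+p_2))$ measurements has small loss. The question is how many measurements an efficient method needs.

We find that the answer is $r^2(p_1+p_2)$, up to powers of $\log r$. Our main result is the lower bound. It is unconditional for tests that are low-degree polynomials in the design and arbitrary functions of the responses. Its extension to all polynomial-time estimators rests on the low-degree hypothesis [13, 16]. We complement it with an unconditional upper bound.

The hard design places a matrix completion design next to a Gaussian design that has been altered in fewer than $r$ hidden directions. The matrix is a sum of $O(\log r)$ components, and each acts as noise that hides the next. The first affects too few responses to be recognized. The last affects most of them. In this way a noiseless problem supplies its own noise.

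Computational lower bounds for related problems use other sources of difficulty. These include an adversarial sampling pattern in matrix completion [12] and an ill-conditioned design in sparse regression [24]. Dependence between $\beta$ and $\gamma$ is another. If $\beta=\gamma$ is Gaussian except in one direction $u$, where it is close to $\pm1$, then all responses to $uu^\top$ are close to 1. Finding $u$ is a clustering problem conjectured to need a quadratic sample size [9]. We know of no earlier lower bound for the model (1.1) that exceeds the parameter count by a power of $r$. Our construction builds on hidden non-Gaussian directions [10] and planted sparse vectors [19]. The role of conditional covariances and the Hermite calculation follow work on index models [8, 21].

Section 2 constructs the hard design and states the lower bound. Section 3 gives the matching upper bound, and Section 4 treats uniform recovery. Section 5 discusses open questions. The proofs are in Section 6.

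## 2. Computational lower bound

We first fix notation. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For vectors and Hermite tensors, $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants, and "rank $r$" means rank at most $r$. Let $\mathcal F_r$ be the class of all $(\mu,\nu,A)$ with $A$ of rank $r$ and $E(\beta^\top A\gamma)^2\le1$.

### 2.1. The statistical benchmark

The following is a standard consequence of VC theory.

**Proposition 2.1.** *Let $\epsilon\le1/2$ and $n\ge C\epsilon^{-1}\log(1/\epsilon)\,r(p_1+p_2)$. For any $\mu,\nu$, the following holds with probability at least $0.99$. For every $A$ of rank $r$, each rank-$r$ matrix $\hat A$ that fits (1.1) has $\operatorname{err}_0(\hat A)\le\epsilon$.*

### 2.2. A hard design

Let $r$ be large and $p_1=p_2=2p$. Let $R$ be the largest power of two with $11R\log_2R+1\le r$, and put

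$$k=11\log_2R,\qquad \lambda=R^{14},\qquad q_j=0.9\cdot2^{j-k},\qquad \kappa_j=q_j/R\qquad(0\le j\le k).$$

Let $(e_a)$ be the standard basis of $\mathbb R^R$ and $(h_a)$ the orthonormal Walsh–Hadamard basis. Thus $|\langle e_a,h_b\rangle|=R^{-1/2}$.

For each *level* $1\le j\le k$, define two random vectors in $\mathbb R^R$:

$$x_j=\Lambda_jB_1\zeta_1\,e_{a_1}+\theta_jB_2\zeta_2\,h_{a_2},\qquad x_j'=\Lambda_j'B_1'\omega_1\,h_{a_1'}+B_2'\omega_2\,e_{a_2'}.\tag{2.1}$$

In each sum we call the first term the *mask* and the second the *core*. All variables are independent and are drawn afresh at each level, as follows.

- The indices are uniform.
- $B_1,B_1'$ are Bernoulli$(\kappa_j)$, and $B_2,B_2'$ are Bernoulli$(q_j)$.
- Each $\zeta$ has density $e^{-|z|}/2$, and each $\omega$ is uniform on $[-1,-0.9]\cup[0.9,1]$.
- $\theta_j\in(0,1]$ is a random scale specified below.

The constants $\Lambda_j,\Lambda_j'$ are chosen so that $x_j$ and $x_j'$ have identity covariance. Both are of order $(R/\kappa_j)^{1/2}$.

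Let $Y_j=\langle x_j,x_j'\rangle$. A mask contributes to $Y_j$ only on the event

$$F_j=\{B_1B_1'=1\}\cup\{B_1B_2'=1,\ a_1=a_2'\}\cup\{B_2B_1'=1,\ a_2=a_1'\}.$$

Let $\sigma_j$ be the larger absolute value of the coefficients of $\zeta_1$ and $\zeta_2$ in $Y_j$. Set $\theta_k=1$ and, going downward in $j$,

$$\text{let }\theta_{j-1}\text{ have the conditional law of }\sqrt R\,\sigma_j/\lambda\text{ given }F_j.\tag{2.2}$$

On $F_j$ we have $0<\sigma_j\le C\sqrt R/\kappa_1$ almost surely, so $\theta_{j-1}\in(0,1]$ for large $R$.

We now draw the parameters. Let $U,V$ be independent, uniformly random $p\times kR$ matrices with orthonormal columns. Let $u,v\in\mathbb R^p$ have independent entries. Each entry is zero with probability $1-q_0$. Otherwise it is distributed as $\theta_0\zeta/\sqrt R$ in $u$ and as $\omega$ in $v$. Put

$$A=p^{-1}uv^\top\ \oplus\ U\operatorname{diag}(\lambda^{-1}I_R,\dots,\lambda^{-k}I_R)V^\top .$$

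Stack the levels into $x,x'\in\mathbb R^{kR}$. Given $U$ and $V$, let $\mu$ and $\nu$ be the laws of

$$\begin{aligned}\beta&=(\sqrt p\,e_I,\ \bar\beta),&\bar\beta&=Ux+(I_p-UU^\top)g,\\ \gamma&=(\sqrt p\,e_J,\ \bar\gamma),&\bar\gamma&=Vx'+(I_p-VV^\top)g'.\end{aligned}$$

Here $e_I,e_J$ are uniform standard basis vectors of $\mathbb R^p$ and $g,g'$ are standard normal, all independent. The response is

$$y=\sum_{j=0}^k\lambda^{-j}Y_j,\qquad Y_0=u_Iv_J .$$

The matrix has rank $r$, and $E\beta\beta^\top=E\gamma\gamma^\top=I_{2p}$. Hence $Ey^2=\|A\|_F^2$ given the parameters. By Chebyshev's inequality, $(\mu,\nu,A)\in\mathcal F_r$ with probability $1-O(1/p)$.

Here is the idea behind the construction. The cores determine most nonzero responses, but the masks carry nearly all the variance in the hidden directions. A mask affects the response with probability only about $q_j/R$. By (2.2), level $j-1$ produces responses of the same sizes at rate $q_{j-1}^2$. Selecting responses of those sizes leaves about $nq_{j-1}^2$ observations, whose covariance is inflated by about $q_j/(Rq_{j-1}^2)$ in the hidden directions. Such a spike becomes visible only when $n\gtrsim R^2p$.

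### 2.3. The lower bound

Let $\mathbb P$ be the law of $n$ observations, averaged over $U,V,u,v$. Under the null law $\mathbb Q$, the sequence $(I_s,J_s,y_s)_{s\le n}$ keeps its distribution, while all $\bar\beta^{(s)},\bar\gamma^{(s)}$ are standard normal and independent of it. Define

$$\operatorname{Adv}_D=\sup_f\frac{E_{\mathbb P}f}{(E_{\mathbb Q}f^2)^{1/2}}.$$

The supremum is over polynomials of degree at most $D$ in $(\bar\beta^{(s)},\bar\gamma^{(s)})_{s\le n}$ whose coefficients are arbitrary square-integrable functions of $(I_s,J_s,y_s)_{s\le n}$. Put

$$\delta_r=0.01\,\lambda^{-k}R^{-1/2}\ \ge\ e^{-C\log^2r}.$$

This precision does not depend on $p$.

**Theorem 2.1 (Lower bound).** *Suppose that $r\ge C$, $p\ge r^C$ and*

$$n\le c\,r^2p/\log^3r .$$

*(i) For every $D\le p^{1/4}$, we have $\operatorname{Adv}_D^2\le2^{r^2+1}$.*

*(ii) Let $n>p$, and let $\hat A$ be any estimator, of any rank, based on the first $n-p$ observations. Let $\varphi$ be the indicator that it predicts at least $2/5$ of the last $p$ responses to within $\delta_r$. Then*

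$$E_{\mathbb Q}\varphi\le e^{-cp},\qquad E_{\mathbb P}\varphi\ge\mathbb P\{\operatorname{err}_{\delta_r}(\hat A)\le1/2\}-e^{-cp}.$$

A successful estimator thus yields a statistic whose advantage is exponential in $p$. For fixed $r$, the advantage of every polynomial of degree $p^{1/4}$ stays bounded. To pass to general algorithms we use the following assumption.

**Low-degree hypothesis.** *Fix $r$ and let $p\to\infty$ in the problem above. If $\operatorname{Adv}_D$ is bounded for $D=p^{1/4}$, then no polynomial-time test has both vanishing type I error and power bounded away from zero.*

This is the computational analogue of the second moment criterion for contiguity [13, 16, 18]. Under it, no polynomial-time estimator predicts even half of the responses with nonvanishing probability. For estimators that succeed with probability tending to one, the more familiar form of the hypothesis, which rules out consistent tests, is enough.

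**Remark 2.1.** The hypothesis is unproved. Its analogue fails in some problems with exact lattice structure [23]. The amplitudes in (2.1) are continuous in order to avoid such structure.

**Remark 2.2.** Adding independent noise to the responses cannot increase $\operatorname{Adv}_D$. The lower bound therefore applies to the noisy ROP model as well.

## 3. A matching upper bound

### 3.1. The procedure

Let $0<\epsilon,\delta\le1/2$ and $\bar p=p_1+p_2$. For a large universal constant $C_0$, put

$$T=\lceil\log_2(30/(\delta\sqrt\epsilon))\rceil,\qquad L=C_0T/\epsilon,\qquad m=\lfloor n/L^6\rfloor .$$

Shuffle the two lists of design vectors independently, call them $(\beta_i)$ and $(\gamma_j)$, and set $M_{ij}=\beta_i^\top A\gamma_j$. The observations are entries of the $n\times n$ array $M$, and we read them in their original order. Given the lists and the past, the position of the $s$th entry is uniform over the $n_s=n-s+1$ unread rows and the $n_s$ unread columns.

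The procedure keeps sets $S,S'$ of retained rows and columns. Let $\mathcal L=\{(w^\top\beta_i)_{i\in S}:w\in\mathbb R^{p_1}\}$, and define $\mathcal L'$ likewise. The procedure also keeps subspaces $\mathcal U\subseteq\mathcal L$ and $\mathcal V\subseteq\mathcal L'$, and an array $\hat M\in\mathcal U\otimes\mathcal V$. Initially everything is retained and $\mathcal U,\mathcal V,\hat M$ are zero. When rows or columns are discarded, all objects are restricted to the remaining ones.

A *pass* with parameters $(K,\eta)$ runs as follows. Choose coordinates $z_i$, $i\in S$, such that the matrix with rows $z_i^\top/\sqrt n$ has orthonormal columns spanning $\mathcal L$. Choose $z_j'$ likewise. When needed, regard $z_i$ and $z_j'$ as vectors in the direct sum of the two coordinate spaces. Start with the symmetric matrix $\Sigma=0$ on this sum. Before each of the next $m$ observations, compute

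$$P=\eta(\ell I-\Sigma)^{-1},\qquad\text{where }\ell>\lambda_{\max}(\Sigma)\text{ is determined by }\operatorname{tr}P^2=1.\tag{3.1}$$

A retained row or column with coordinate vector $z$ is *admissible* if

$$z^\top P^2z\le K\qquad\text{and}\qquad z^\top Pz\le K\sqrt{\bar p}.$$

Read the next entry, at position $(i,j)$. If both $i$ and $j$ are admissible, let $\psi$ be $M_{ij}-\hat M_{ij}$ clipped to $[-\tau,\tau]$. Otherwise let $\psi=0$. Then add an increment $\Delta$, specified below, to $\Sigma$.

For $l=0,\dots,T-1$, set $t=15\cdot2^{-l}$, $\tau=L^7rt$ and $\rho=\sqrt{Lr}\,t$, and perform three steps.

1. *Screening.* Run a pass with $K=L$, $\eta=4L\tau^2\sqrt{\bar p}$ and $\Delta=\psi^2(z_iz_i^\top+z_j'z_j'^\top)$. Then discard every row and column that has been read so far, or that was inadmissible in more than $m/4$ steps of this pass.

2. *Fitting.* Run a pass with $K=L^6$ and $\eta=L^{14}r\rho\sqrt{\bar p}$. At observation $s$, let $W_s$ be $2\rho$ times the upper right block of $P^2$, and take
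$$G_s=(n_s/n)^2\psi\,z_iz_j'^\top-W_s,\qquad \Delta=\begin{pmatrix}0&G_s\\G_s^\top&0\end{pmatrix}.$$
Let $\bar W$ be the average of the $W_s$, and put $\hat D_{ij}=z_i^\top\bar Wz_j'$.

3. *Updating.* Add to $\mathcal U$ the column space of a best rank-$r$ approximation to $\Pi_{\mathcal U}^\perp\hat D$. Enlarge $\mathcal V$ in the same way using $\hat D\Pi_{\mathcal V}^\perp$. Then add $\Pi_{\mathcal U}\hat D\Pi_{\mathcal V}$ to $\hat M$. Here $\Pi$ denotes orthogonal projection.

Output any $\hat A$ of rank $Tr$ with $\beta_i^\top\hat A\gamma_j=\hat M_{ij}$ on $S\times S'$. The procedure uses polynomially many arithmetic operations, eigendecompositions and solutions of the scalar equation (3.1).

### 3.2. Performance

**Theorem 3.1 (Upper bound).** *If $n\ge L^{24}r^2(p_1+p_2)$, then for every $(\mu,\nu,A)\in\mathcal F_r$ the estimator satisfies $\operatorname{err}_\delta(\hat A)\le\epsilon$ with probability at least $0.9$.*

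We have not optimized the power of $L$. What matters here is that $L$ is free of the dimensions, so both bounds apply in the same regime.

Fix $\epsilon\le1/2$. Let $\alpha^*(r)$ be the infimum of those $\alpha$ for which some polynomial-time estimator, using $\lceil\alpha(p_1+p_2)\rceil$ measurements, attains $\operatorname{err}_{\delta_r}\le\epsilon$ with probability at least $0.9$ throughout $\mathcal F_r$ in all large dimensions. Theorems 2.1 and 3.1 give the following.

**Corollary 3.1.** *For large $r$, $\alpha^*(r)\le C\epsilon^{-25}r^2\log^{48}r$. Under the low-degree hypothesis, $\alpha^*(r)\ge cr^2/\log^3r$, and hence*

$$\alpha^*(r)=r^{2+o(1)}.$$

Without the restriction on running time, the same infimum is $O(r)$ by Proposition 2.1.

## 4. Uniform recovery

The guarantee of Cai and Zhang [5] holds for all rank-$r$ matrices at once, and so does Proposition 2.1. Theorem 3.1 concerns a matrix chosen before the design is drawn. We now give evidence that this difference cannot be removed.

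In the *planted sparse vector problem* one observes $b_1,\dots,b_n\in\mathbb R^p$. Under the null they are i.i.d. standard normal. Under the alternative,

$$b_s=\xi_sw+(I_p-ww^\top)g_s,$$

where $w$ is a uniform unit vector and $g_s$ is standard normal. The variable $\xi_s$ is $N(0,1/\kappa)$ with probability $\kappa$ and zero otherwise. The problem is believed to be hard when $p\kappa\gg\sqrt n$. Mao and Wein [19] give low-degree evidence for the version with sign entries.

**Proposition 4.1.** *Let $n\ge7p$ and $\nu=N(0,I_p)$. Suppose a polynomial-time procedure has the following property for every $\mu$ on $\mathbb R^{2p}$: with probability at least $1/2$ over the design, it returns a rank-two solution of (1.1) for every rank-two $A$. Then the planted sparse vector problem with $\kappa=p/(4n)$ has a polynomial-time test whose power exceeds its size by $1/4-o(1)$.*

For this $\kappa$, the presumed hard regime is $n\ll p^{4/3}$. Uniformity thus appears to cost a power of the dimension, even at rank two and with one Gaussian side.

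## 5. Discussions

For arbitrary independent designs, the parameter count governs what is statistically possible, and $r^2(p_1+p_2)$ governs what is efficiently computable under the low-degree hypothesis. Under that hypothesis, any analysis that reaches a linear dependence on the rank must use something about the design or the matrix beyond independence and isotropy.

Several questions remain. We have not derived the lower bound by reduction from a standard problem, and it covers ranks only up to a small power of $p$. The hard design is unknown to the statistician, and the answer may change when $\mu$ and $\nu$ are given. We also do not know whether the sample size in Theorem 3.1 can be made independent of $\delta$.

## 6. Proofs

### 6.1. Technical tools

The sets $\{(\beta,\gamma):|\beta^\top B\gamma|>\delta\}$, with $B$ of rank $d$, are defined by two quadratic inequalities in $d(p_1+p_2)$ parameters. Their VC dimension is at most $Cd(p_1+p_2)$ [11]. The $\epsilon$-net theorem [3], with $d=2r$ and $\delta=0$, gives Proposition 2.1. We also use the standard consequence that, for $n$ i.i.d. pairs, the expected maximal deviation of the empirical measure over these sets is at most $C\sqrt{d(p_1+p_2)/n}$.

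**Lemma 6.1** (Cohen et al. [7]). *For a $d$-dimensional subspace $\mathcal W\subseteq\mathbb R^N$ and $\alpha>0$, there are weights $w_j\in[0,1]$, at most $d/\alpha$ of them different from 1, such that $w_jz_j^2\le\alpha\sum_iw_iz_i^2$ for all $z\in\mathcal W$ and all $j$.*

The next lemma is the barrier method of [2], in the form developed in [1].

**Lemma 6.2.** *Suppose that $\|P_s^{1/2}\Delta_sP_s^{1/2}\|\le\eta/2$ at every step of a pass. Then*

$$\lambda_{\max}\Big(\sum_s\Delta_s\Big)\le2\eta\sqrt{\bar p}+\sum_s\Big[\operatorname{tr}(P_s^2\Delta_s)+\frac2\eta\|P_s^{1/2}\Delta_sP_s\|_F^2\Big].$$

*If $\Delta_s\succeq0$, the second term in the bracket is at most the first.*

*Proof.* Let $\Phi(\Sigma)$ be the minimum of $\ell+\eta^2\operatorname{tr}(\ell I-\Sigma)^{-1}$ over $\ell>\lambda_{\max}(\Sigma)$. It is attained at the $\ell$ in (3.1). We have $\Phi\ge\lambda_{\max}$ and $\Phi(0)\le2\eta\sqrt{\bar p}$. With $Z=P^{1/2}\Delta P^{1/2}/\eta$,

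$$\eta(\ell I-\Sigma-\Delta)^{-1}=P^{1/2}(I-Z)^{-1}P^{1/2}\preceq P^{1/2}(I+Z+2Z^2)P^{1/2}.$$

Taking traces bounds each increment of $\Phi$ by the bracket. If $\Delta\succeq0$, then $2Z^2\preceq Z$. ∎

**Lemma 6.3.** *Let $O=U\oplus V$, let $O'$ be an independent copy, and put $\Omega=O^\top O'$. If $p\ge4r$, then for all integers $d\ge0$,*

$$E\|\Omega\|_F^{2d}\le2^{r^2}d!\,(16/p)^d.$$

*Proof.* Realize $U$ as the polar factor of a standard Gaussian matrix $Z$. Then $E[Z\mid U]=\chi U$, where $\chi\ge E\sigma_{\min}(Z)\ge\sqrt p-\sqrt{kR}\ge\sqrt p/2$. Do the same for $V$. Jensen's inequality gives

$$E\exp(p\|\Omega\|_F^2/16)\le E\exp(\chi^2_{2(kR)^2}/4)\le2^{r^2},$$

where $\chi^2_N$ is chi-squared with $N$ degrees of freedom. The moment bound follows. ∎

### 6.2. Proof of Theorem 2.1

We first study one observation, with $Y_0$ given its marginal law. Write $X=(x,x')$, and let $\phi$ be the indicator of $F_1\cup\{Y_0\ne0\}$.

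**Lemma 6.4.** *Let $w=\|E[XX^\top-I\mid y,\phi]\|^2$ and $\tilde w=\|E[XX^\top-I\mid y,\phi,Y_0]\|^2$, with spectral norms. Then*

$$Ew\le Ck/R^2,\qquad E\tilde w\le C.$$

*Both conditional laws of $X$ are symmetric about zero.*

*Proof.* Index the coordinates of $\mathbb R^R$ by binary vectors. Consider the group generated by the maps $e_a\mapsto e_{a+b}$ and $e_a\mapsto(-1)^{a\cdot b}e_a$. Its elements permute each of the two bases up to signs. Applying one element to both $x_j$ and $x_j'$ is realized by a measure-preserving change of the variables in (2.1) that fixes $Y_j$ and $F_j$.

The group contains $-I$, and only scalar matrices commute with it. This proves the symmetry. It also shows that both conditional matrices are block diagonal over the levels. The $j$th block is the conditional expectation of

$$\frac1R\begin{pmatrix}\|x_j\|^2-R&Y_j\\Y_j&\|x_j'\|^2-R\end{pmatrix}\otimes I_R .$$

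Let $W$ be any entry of this $2\times2$ matrix, without the factor $1/R$.

Put $F_0=\emptyset$, and let $\phi_j$ be the indicator of $F_j\cup\{Y_{j-1}\ne0\}$. Let $\mathcal G_j$ be generated by $Y_j+\lambda Y_{j-1}$, $\phi_j$, $1_{F_{j-1}}$ and all levels other than $j-1$ and $j$. It contains $(y,\phi)$, and it contains $Y_0$ when $j\ge2$. We claim that

$$E\big(E[W\mid\mathcal G_j]\big)^2\le C.\tag{6.1}$$

Write $\kappa=\kappa_j$ and $F=F_j$. We have $P(F)\le3\kappa^2$. Conditionally on the cores of level $j$, the probability of $F$ is at most $3\kappa/R$.

*The part $W1_{F^c}$.* On $F^c$, the generators of $\mathcal G_j$ are functions of the cores of level $j$ and of the other levels. It therefore suffices to bound $E[W\mid\text{cores},F^c]$ in $L^2$.

For $W=Y_j$ this is immediate, since only the product of the cores remains. In $W=\|x_j\|^2-R$, the cross term has conditional mean zero, and the centered core term is bounded in $L^2$. The centered mask term has conditional mean

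$$2\Lambda_j^2\big[P(B_1=1\mid\text{cores},F^c)-\kappa\big]=O(R/\kappa)\cdot O(\kappa/R)=O(1).$$

The argument for $x_j'$ is the same. This bound remains valid if $Y_0$ is added to $\mathcal G_1$.

*The part $W1_F$.* Let $Z=(1+\zeta_1^2)(1+\zeta_2^2)$. Then $|W|\le C(R/\kappa)Z$, so

$$EW^21_F\le CR^2.\tag{6.2}$$

By independence, the event $F_{j-1}$ contributes at most $CR^2\kappa_{j-1}^2\le C$ to (6.1).

Now condition on $F_{j-1}^c$. Let $\sigma$ be an independent variable with the law of $\sigma_j$ given $F$. By (2.2), the variable $N=\lambda Y_{j-1}$ is distributed as $\sigma\omega\zeta$ with some probability $\pi\ge q_{j-1}^2/2=R^2\kappa^2/8$. Otherwise it is zero.

Let $f_1$ and $f_0$ be the densities of the measures $E[Z1_F;\,Y_j+N\in\cdot\,]$ and $P(\phi_j=1,\ Y_j+N\in\cdot\,)$. The other levels are independent of these two, so

$$E\big(E[Z1_F\mid\mathcal G_j]\big)^2=\int f_1^2/f_0 .$$

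Since $P(Y_j=0)\ge c$,

$$f_0(z)\ge c\pi\,E\big[\sigma^{-1}e^{-10|z|/(9\sigma)}\big].$$

To bound $f_1$, condition on everything except the Laplace variables. Then $Y_j+N$ is a linear combination of at most three of them. Let $b$ be its largest absolute coefficient. Apply $(1+z^2)e^{-|z|}\le Ce^{-3|z|/4}$ to the leading variable, and $E(1+\zeta^2)e^{3|\zeta|/4}\le C$ to the others. This bounds the $Z$-weighted density by $Cb^{-1}e^{-3|z|/(4b)}$.

The number $b$ either equals $\sigma_j$ or lies in $[0.9\sigma,\sigma]$. Given $F$, the variables $\sigma_j$ and $\sigma$ have the same law. Therefore

$$f_1(z)\le C\kappa^2\,E\big[\sigma^{-1}e^{-3|z|/(4\sigma)}\big].$$

Since $3/2>10/9$, the Cauchy–Schwarz inequality gives

$$\int f_1^2/f_0\le\frac{C\kappa^4}{\pi}\,E\int\sigma^{-1}e^{-(3/2-10/9)|z|/\sigma}\,dz\le\frac{C\kappa^2}{R^2}.$$

Multiplying by $(R/\kappa)^2$ proves (6.1).

Jensen's inequality and summation over the levels give $Ew\le Ck/R^2$. For $\tilde w$ only level 1 changes, and there we use (6.2). ∎

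**Side information.** The observations are dependent through $u$ and $v$. We remove this dependence by revealing more information.

View $(I_s,J_s)$ as the $s$th edge of a bipartite multigraph whose vertices carry the values $u_i$ and $v_j$. Call edge $s$ *flagged* if $\phi^{(s)}=1$. Call a vertex *quiet* if its value is zero and it lies on no flagged edge. A flagged edge is *isolated* if every other edge that meets it has a quiet other endpoint. The remaining flagged edges are *exposed*.

Let $\Xi$ consist of the graph, all pairs $(y_s,\phi^{(s)})$, the set of isolated edges, and the values of all vertices not on isolated edges.

Isolated edges are vertex-disjoint. Their set is determined by the graph, the flags and the values of vertices on no flagged edge. On each nonisolated edge, $Y_0$ is determined by the revealed values; it is zero if the edge meets an isolated one.

Thus, on the event that a given set is the isolated set, each observation involves a separate block of independent unrevealed variables. The block of an isolated edge consists of its variables in (2.1) and its two vertex values. For any other edge it consists of the variables in (2.1) alone. It follows that the $X^{(s)}$ are independent given $\Xi$.

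The conditional law of $X^{(s)}$ is the one-observation law given $(y,\phi)$ if $s$ is isolated or unflagged. It is the law given $(y,\phi,Y_0)$ if $s$ is exposed. Hence

$$w_{s,1}:=\|E[X^{(s)}X^{(s)\top}-I\mid\Xi]\|^2\le w^{(s)}+1\{s\text{ exposed}\}\,\tilde w^{(s)}.\tag{6.3}$$

Let $H_l(z)=(l!)^{-1/2}E(z+\mathrm ig)^{\otimes l}$ be the normalized Hermite tensor, where $g$ is standard normal. For $l\ge2$ put

$$w_{s,l}=\|E[H_{2l}(X^{(s)})\mid\Xi]\|^2.$$

The variable $\|X\|$ has exponential tails at scale $R^C$. The formula for $H_l$ therefore gives, for all $l\ge1$ and some $K\le R^C$,

$$w_{s,l}\le2E[\|H_{2l}(X^{(s)})\|^2\mid\Xi],\qquad 2E\|H_{2l}(X)\|^2\le(Kl)^{2l}.\tag{6.4}$$

**Lemma 6.5.** *Put $\alpha_1=Ck/R^2$ and $\alpha_l=(Kl)^{2l}$ for $l\ge2$. For every set $\mathcal S$ of at most $D\le p^{1/4}$ observations and all integers $l_s\ge1$,*

$$E\prod_{s\in\mathcal S}w_{s,l_s}\le\prod_{s\in\mathcal S}\alpha_{l_s}.$$

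*Proof.* Call an edge of $\mathcal S$ *repeated* if it meets an earlier edge of $\mathcal S$. Use (6.4) when $l_s\ge2$ or $s$ is repeated. Use (6.3) otherwise.

Expanding the product gives one term for each partition of $\{s:l_s=1\}$ into three sets:

- repeated edges $\mathcal C$;
- nonrepeated edges $\mathcal N$, with factor $w^{(s)}$;
- nonrepeated exposed edges $\mathcal E$, with factor $\tilde w^{(s)}$.

Fix such a term. By conditional independence, the conditional expectations from (6.4) may be removed inside the outer expectation.

The edges in $\mathcal N\cup\mathcal E$ are vertex-disjoint whenever the term is nonzero. We may therefore generate the vertex values by first drawing a copy $(u^*,v^*)$ of $(u,v)$, and then overwriting the endpoints of these edges with fresh values. The factors $w^{(s)}$, $\tilde w^{(s)}$ and $\|H_{2l_s}(X^{(s)})\|^2$ become mutually independent. They are also independent of the graph, of $(u^*,v^*)$ and of the variables (2.1) outside $\mathcal S$. We bound the remaining indicators by events that depend only on the latter objects.

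The probability that all of $\mathcal C$ is repeated is at most $(2D/p)^{|\mathcal C|}$.

Call an edge *special* if it belongs to $\mathcal S$ or satisfies $F_1$. Mark each vertex that has a nonzero starred value or lies on a special edge. Every vertex that is not quiet is marked. A *witness* is an edge outside $\mathcal E$ with one endpoint on an edge of $\mathcal E$ and the other endpoint marked. If all of $\mathcal E$ is exposed, there are at least $d=\lceil|\mathcal E|/2\rceil$ witnesses.

Let $N$ be the number of nonzero starred values plus twice the number of special edges. It is independent of the graph and bounds the number of marked vertices. Reveal first the positions of $\mathcal E$, then those of the other special edges, and then the rest.

A special edge meets $\mathcal E$ with probability at most $2|\mathcal E|/p$. Any other edge is a witness with probability at most $2|\mathcal E|N/p^2$. Since $n\le R^2p$, these bounds sum to at most $3R^2|\mathcal E|N/p$.

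For $d\ge1$, the $L^d$ norm of a binomial variable is at most its mean plus $d$. Hence

$$\|N\|_{L^d}\le C(pq_0+n\kappa_1^2+D)\le CpR^{-11}.$$

The probability of at least $d$ witnesses is therefore at most

$$\frac{E(3R^2|\mathcal E|N/p)^d}{d!}\le(CR^{-9})^d\le R^{-4|\mathcal E|}.$$

Taking the geometric mean of the two bounds, both events occur with probability at most $(2D/p)^{|\mathcal C|/2}R^{-2|\mathcal E|}$. After summing over partitions, each $s$ with $l_s=1$ contributes at most

$$K^2(2D/p)^{1/2}+Ew+R^{-2}E\tilde w\le Ck/R^2,$$

by Lemma 6.4 and $p\ge r^C$. ∎

**Proof of (i).** Expand $f$ in the orthonormal Hermite basis of the Gaussian variables. Then $\operatorname{Adv}_D^2$ is the sum, over basis elements of degree at most $D$, of the mean squares of their conditional expectations under $\mathbb P$ given $(I_s,J_s,y_s)_s$. Conditioning on $\Xi$ instead can only increase this sum.

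We have $E[H_l(\bar\beta,\bar\gamma)\mid X,O]=O^{\otimes l}H_l(X)$. Moreover, $O$ is independent of the $X^{(s)}$ and $\Xi$ jointly. With $\bar H_{s,l}=E[H_l(X^{(s)})\mid\Xi]$, it follows that

$$\operatorname{Adv}_D^2\le\sum_{l_1+\dots+l_n\le D}E\prod_{s=1}^n\langle\bar H_{s,l_s},\Omega^{\otimes l_s}\bar H_{s,l_s}\rangle .$$

Odd orders vanish by symmetry. A factor of order $2l$ has absolute value at most $w_{s,l}\|\Omega\|_F^{2l}$. For $l=1$ this uses $|\operatorname{tr}(G\Omega G\Omega^\top)|\le\|G\|^2\|\Omega\|_F^2$ for symmetric $G$. By Lemma 6.5,

$$\operatorname{Adv}_D^2\le\sum_{d\le D/2}E\|\Omega\|_F^{2d}\cdot[z^d]\Big(1+\sum_{1\le l\le D}\alpha_lz^l\Big)^n,$$

where $[z^d]$ extracts a coefficient.

For $d\ge1$, evaluate the polynomial at $z=32ed/p$. Since $D\le p^{1/4}$ and $p\ge r^C$, we have $(KD)^2z\le1/2$. Consequently

$$\sum_{2\le l\le D}\alpha_lz^l\le CK^4z^2\le\alpha_1z.$$

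Also $\alpha_1\le C\log^3r/r^2$, so the assumption on $n$ gives $2n\alpha_1z\le d$. The coefficient is thus at most $z^{-d}e^d=(p/(32d))^d$. By Lemma 6.3, the $d$th term is at most $2^{r^2}2^{-d}$. Summing proves (i).

**Proof of (ii).** Under $\mathbb P$, the last $p$ observations are i.i.d. from the model, given the parameters and $\hat A$. Hoeffding's inequality gives the bound on $E_{\mathbb P}\varphi$.

Under $\mathbb Q$, condition on $u$, $v$, all design vectors and $\hat A$. The last $p$ responses are then independent. Except with probability $0.19+P(F_k)$, each contains an independent Laplace summand of scale at least $0.9\lambda^{-k}R^{-1/2}$. Each is therefore predicted to within $\delta_r$ with probability at most

$$0.19+3R^{-2}+0.012<1/4.$$

Hoeffding's inequality completes the proof. ∎

### 6.3. Proof of Theorem 3.1

For an array $Z$ on $S\times S'$, write $|Z|^2=n^{-2}\sum Z_{ij}^2$. With probability at least $0.99$, $|M|^2\le100$. Condition on two lists with this property. At most $2Tm\le n/2$ observations are read.

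Since $\operatorname{tr}P^2=1$ and $\operatorname{tr}P\le\sqrt{\bar p}$, at most $2n/K$ retained rows are inadmissible at any step. Screening therefore discards at most $T(8n/L+2m)\le\epsilon n/20$ rows in total. The same holds for columns.

As in [15], we measure progress away from an unknown exceptional set. The analysis keeps weights $a_i,b_j\in[0,1]$, initially equal to 1. Put

$$D=M-\hat M,\qquad \mathcal Q(Z)=n^{-2}\sum_{i,j}(a_i+b_j)Z_{ij}^2,$$

$$H=\{i:a_i<1\},\qquad H'=\{j:b_j<1\}.$$

Initially $\mathcal Q(D)\le15^2$. We show that if $\mathcal Q(D)\le t^2$ at the start of a round, then $\mathcal Q(D)\le t^2/4$ at its end, except with probability $2/L$.

**Step 1: reweighting.** Let $\vartheta=L^{10}r^2$. The rank of $D$ is at most $Lr$. Apply Lemma 6.1 with $\alpha=\vartheta/n$ to the row space of $(\sqrt{b_j}D_{ij})$, and multiply $b$ by the resulting weights. Do the same for $a$. This does not increase $\mathcal Q$, and it gives

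$$b_jD_{ij}^2\le\vartheta f_i,\qquad a_iD_{ij}^2\le\vartheta f_j',\tag{6.5}$$

where $f_i=n^{-1}\sum_jb_jD_{ij}^2$ and $f_j'=n^{-1}\sum_ia_iD_{ij}^2$.

Over all rounds, $H$ and $H'$ each receive at most $n/(L^8r)$ indices. Hence

$$n^{-2}\tau^2|H||H'|\le L^{-2}t^2.\tag{6.6}$$

Put $g_{ij}=\min(D_{ij}^2,\tau^2)$. Since $a_i+b_j\ge1$ outside $H\times H'$, we get $n^{-2}\sum g_{ij}\le2t^2$. Thus the conditional mean of $\psi^2$ is at most $8t^2$ at each step of both passes.

**Step 2: screening.** The increments are positive semidefinite and satisfy the condition of Lemma 6.2. The final matrix $\Sigma$ obeys

$$E\lambda_{\max}(\Sigma)\le8L\tau^2\bar p+4L\sum_sE\psi_s^2\le CLmt^2,$$

because $m\ge L^{17}r^2\bar p$.

We can write $f_i=z_i^\top Fz_i$ and $f_j'=z_j'^\top F'z_j'$, where $F,F'\succeq0$ and $\operatorname{tr}F+\operatorname{tr}F'\le t^2$. Therefore $E\operatorname{tr}((F\oplus F')\Sigma)\le CLmt^4$.

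A row and a column that both survive are unread throughout the pass, and they are jointly admissible in at least $m/2$ steps. Replacing each increment by its conditional mean gives

$$E\,n^{-2}\sum_{i,j\text{ surviving}}g_{ij}(f_i+f_j')\le CLt^4 .$$

Except with probability $1/L$, this sum is at most $CL^2t^4$. Assume that it is.

Call row $i$ *heavy* if $f_i>L^4t^2=\tau^2/\vartheta$, and define heavy columns likewise. For a heavy row, (6.5) gives $b_jD_{ij}^2\le g_{ij}f_i/(L^4t^2)$.

Let $\mathcal B$ consist of the heavy rows and any $4n/L^6$ further rows. Let $\mathcal B'$ be a set of columns of the same form. On the surviving array we then have

$$n^{-2}\sum_{i,j}\big(b_j1_{\mathcal B}(i)+a_i1_{\mathcal B'}(j)\big)D_{ij}^2\le CL^{-2}t^2.\tag{6.7}$$

**Step 3: a bounded low-rank target.** Put

$$D^\circ_{ij}=[1-(1-a_i)(1-b_j)]D_{ij}.$$

Let $\mathcal U^+$ be the sum of $\mathcal U$ and the column space of $M$. Define $\mathcal V^+$ likewise. Let $\tilde D$ be the projection of $D^\circ$ onto $\mathcal U^+\otimes\mathcal V^+$. Then $|\tilde D|\le t$, and $\tilde D$ has rank at most $Lr$. We claim that

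$$|D^\circ-\tilde D|^2+\mathcal Q(D-\tilde D)\le CL^{-2}t^2.\tag{6.8}$$

Choose orthonormal bases of $\mathcal U^+$ and $\mathcal V^+$ that diagonalize the compressions of $\operatorname{diag}(1-a)$ and $\operatorname{diag}(1-b)$. Call the eigenvalues $\alpha_u,\alpha_v'\in[0,1]$. If $D/n$ has coefficients $d_{uv}$, then $\tilde D/n$ has coefficients $(1-\alpha_u\alpha_v')d_{uv}$. Also $|D^\circ|^2\le\sum(1-\alpha_u\alpha_v')d_{uv}^2$. Hence

$$|D^\circ-\tilde D|^2\le\sum\alpha_u\alpha_v'(1-\alpha_u\alpha_v')d_{uv}^2,$$

$$\mathcal Q(D-\tilde D)=\sum(\alpha_u\alpha_v')^2(2-\alpha_u-\alpha_v')d_{uv}^2 .$$

Both are at most

$$\sum[\alpha_u(1-\alpha_v')+(1-\alpha_u)\alpha_v']d_{uv}^2=n^{-2}\sum[(1-a_i)b_j+a_i(1-b_j)]D_{ij}^2 .$$

Now (6.7), with $\mathcal B\supseteq H$ and $\mathcal B'\supseteq H'$, proves (6.8).

**Step 4: fitting.** At step $s$, let $\Psi_s$ be the clipped array $D$ with all inadmissible or already read rows and columns set to zero. This affects at most $3n/L^6$ rows and as many columns. Include these in $\mathcal B$ and $\mathcal B'$, together with $H$ and $H'$.

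If $i\notin\mathcal B$ and $j\notin\mathcal B'$, then (6.5) shows that no clipping occurs. Thus $\Psi_s$ and $D^\circ$ agree at $(i,j)$. At any other entry, the square of either array is at most

$$\big(b_j1_{\mathcal B}(i)+a_i1_{\mathcal B'}(j)\big)D_{ij}^2+\tau^21_{H\times H'}(i,j).$$

By (6.6)–(6.8), $|\Psi_s-\tilde D|^2\le CL^{-2}t^2$.

Write $\tilde D_{ij}=z_i^\top\tilde Wz_j'$, so that $\|\tilde W\|_*\le\rho$. The conditional mean of $G_s+W_s$ is the coefficient matrix of the projection of $\Psi_s$ onto $\mathcal L\otimes\mathcal L'$. It is therefore within $Ct/L$ of $\tilde W$ in Frobenius norm. This gives

$$E\langle\tilde W-W_s,G_s\rangle\ge\tfrac12E\|\tilde W-W_s\|_F^2-CL^{-2}t^2.\tag{6.9}$$

Next, $\|W_s\|\le\rho$ and $\operatorname{tr}(P_s^2\Delta_s)=\langle W_s,G_s\rangle/\rho$. Admissibility implies

$$\|P_s^{1/2}\Delta_sP_s^{1/2}\|\le2\tau L^6\sqrt{\bar p}+\rho\le\eta/2,$$

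$$\|P_s^{1/2}\Delta_sP_s\|_F^2\le8L^{12}\sqrt{\bar p}\,\psi_s^2+2\rho^2 .$$

Since $\rho\lambda_{\max}(\sum\Delta_s)\ge\langle\tilde W,\sum G_s\rangle$, Lemma 6.2 yields

$$\frac1m\sum_sE\langle\tilde W-W_s,G_s\rangle\le\frac{2\rho\eta\sqrt{\bar p}}m+\frac{C\rho}{\eta}\big(L^{12}\sqrt{\bar p}\,t^2+\rho^2\big)\le CL^{-2}t^2 .$$

By (6.9) and convexity, $E|\hat D-\tilde D|^2\le CL^{-2}t^2$. Except with probability $1/L$, we thus have $|\hat D-\tilde D|^2\le Ct^2/L$.

**Step 5: updating.** Before the update, $\Pi_{\mathcal U}^\perp\tilde D$ and $\tilde D\Pi_{\mathcal V}^\perp$ have rank $r$. By the Eckart–Young theorem, the enlarged spaces satisfy

$$|\Pi_{\mathcal U}^\perp\hat D|\le|\hat D-\tilde D|,\qquad|\hat D\Pi_{\mathcal V}^\perp|\le|\hat D-\tilde D|.$$

The increment of $\hat M$ is therefore within $3|\hat D-\tilde D|$ of $\tilde D$. By (6.8), the new residual has $\mathcal Q(D)\le Ct^2/L\le t^2/4$. This completes the induction.

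After $T$ rounds, $\mathcal Q(D)\le\epsilon\delta^2/4$. The fraction of all $n^2$ pairs with $|\beta_i^\top(\hat A-A)\gamma_j|>\delta$ is thus at most

$$\epsilon/10+L^{-16}+\epsilon/4\le\epsilon/2.$$

The uniform measure on these pairs is an average, over cyclic shifts, of empirical measures of $n$ i.i.d. draws from $\mu\times\nu$. Apply the VC bound of Section 6.1 with $d=\lfloor Lr\rfloor$. With probability at least $0.99$, the fraction differs from $\operatorname{err}_\delta(\hat A)$ by at most $C\sqrt{Lr\bar p/n}\le\epsilon/2$. The total failure probability is at most $0.02+2T/L<0.1$. ∎

### 6.4. Proof of Proposition 4.1

Take two independent instances $(b_s)$ and $(b_s')$. Draw independent $z_s\sim N(0,1)$ and $\gamma^{(s)}\sim N(0,I_p)$, and set

$$\beta^{(s)}=(b_s+z_se_1,\ b_s'+z_se_1),\qquad y_s=z_s\gamma_1^{(s)} .$$

Run the procedure, and reject the null if it returns a rank-two solution of (1.1).

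Suppose both instances are null. Then $y$ has a density given the design. The measurements of rank-two matrices form a set of dimension at most $6p<n$. Hence rejection has probability zero.

Suppose both are planted, with directions $w$ and $w'$. Given these directions, the design is i.i.d. from a product law. For $v\in\mathbb R^p$, define

$$A_v=\binom{w/w_1}{0}v^\top+\binom{0}{w'/w_1'}(e_1-v)^\top .$$

Then

$$(\beta^{(s)})^\top A_v\gamma^{(s)}-y_s=\Big(\frac{\xi_s}{w_1}-\frac{\xi_s'}{w_1'}\Big)v^\top\gamma^{(s)}+\frac{\xi_s'}{w_1'}\gamma_1^{(s)} .$$

This vanishes unless $(\xi_s,\xi_s')\ne0$. With probability $1-o(1)$, there are at most $p$ such indices. Their coefficient vectors for $v$ are almost surely linearly independent, so some $v$ makes every difference vanish. The data are then the measurements of a rank-two matrix, and rejection has probability at least $1/2-o(1)$.

Finally, switch the two instances from null to planted one at a time. One of the two switches raises the rejection probability by at least $1/4-o(1)$. Simulating the instance that is held fixed during that switch gives the required test. ∎

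## References

[1] Allen-Zhu, Z., Liao, Z. and Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. In *STOC*.

[2] Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41** 1704–1721.

[3] Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* **36** 929–965.

[4] Cai, J.-F., Lu, X. and You, J. (2026). Near-optimal nonconvex matrix completion. arXiv:2609.17048.

[5] Cai, T. T. and Zhang, A. (2015). ROP: Matrix recovery via rank-one projections. *Ann. Statist.* **43** 102–138.

[6] Candès, E. J. and Recht, B. (2009). Exact matrix completion via convex optimization. *Found. Comput. Math.* **9** 717–772.

[7] Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. In *ITCS*.

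[8] Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. In *COLT*.

[9] Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

[10] Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*.

[11] Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* **18** 131–148.

[12] Hardt, M., Meka, R., Raghavendra, P. and Weitz, B. (2014). Computational limits for matrix completion. In *COLT*.

[13] Hopkins, S. B. (2018). *Statistical Inference and the Sum of Squares Method*. Ph.D. thesis, Cornell Univ.

[14] Jain, P. and Dhillon, I. S. (2013). Provable inductive matrix completion. arXiv:1306.0626.

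[15] Kelner, J. A., Li, J., Liu, A., Sidford, A. and Tian, K. (2023). Matrix completion in almost-verification time. arXiv:2308.03661.

[16] Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[17] Ledent, A., Alves, R., Lei, Y., Guermeur, Y. and Kloft, M. (2023). Generalization bounds for inductive matrix completion in low-noise settings. In *AAAI*.

[18] Li, Z. (2025). Algorithmic contiguity from low-degree conjecture and its consequences in correlated random graphs. Preprint.

[19] Mao, C. and Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[20] McRae, A. D. (2026). Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.

[21] Troiani, E., Dandi, Y., Defilippis, L., Zdeborová, L., Loureiro, B. and Krzakala, F. (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

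[22] Yang, Y. and Ma, C. (2026). Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.

[23] Zadik, I., Song, M. J., Wein, A. S. and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. In *COLT*.

[24] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*.
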